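\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sparse recovery from quadratic equations:\\ sharp thresholds for the Overlap Gap Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least squares landscape that arises when $s$-sparse binary vectors are fitted to $m$ Gaussian quadratic measurements of a $k$-sparse binary vector in $\mathbb{R}^n$, $s\geq k$. Cosse gave conditions for this landscape to have the Overlap Gap Property (OGP) when $m\lesssim k^2$. We locate both ends of the OGP phase, with their constants. For $s\leq n^{1/10}$ and $m\gtrsim s\log n$, the property holds between two explicit thresholds $m_-=O(s^3k^{-2}\log n)$ and $m_+\asymp s^3\log n$. Above $m_+$ there is no gap. Below $m_-$ there is no gap of width proportional to $k$, and the minimizers miss almost all of the support. For $s=k$ we find $m_+=\frac34k^3\log^2(n/k^2)/\log(n/k)$, so the gap survives far beyond the square root bottleneck. A second argument, based on a change of measure, applies to all $s=o(n)$ and gives the width of the gap up to constants whenever $ks\leq n^{1-\eps}$.
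\end{abstract}

\section{Introduction}

Let $\bs x_0\in\{0,1\}^n$ have $k$ nonzero entries, and let $\bs A_1,\dots,\bs A_m$ be independent $n\times n$ matrices with i.i.d.\ $\mathcal N(0,1)$ entries. This paper is about the problem
\begin{align}
\begin{split}
\min_{\bs x}\quad&\hat R_m(\bs x)=\frac1m\sum_{i=1}^m\big(\langle\bs A_i,\bs x\bs x^\intercal\rangle-\langle\bs A_i,\bs x_0\bs x_0^\intercal\rangle\big)^2,\\
\text{s.t.}\quad&\bs x\in\{0,1\}^n,\quad\|\bs x\|_0=s,
\end{split}\label{problem}
\end{align}
where $s\geq k$ is the level of overparametrization (written $k'$ in~\cite{cosse}).

Up to logarithmic factors, $k$ quadratic equations determine a $k$-sparse vector, whereas the guarantees for convex and iterative methods require $k^2$ equations when the vector is flat~\cite{li,lee}. Cosse~\cite{cosse} proposed to explain this square root bottleneck through the Overlap Gap Property of Gamarnik and Zadik~\cite{gzreg,gzclique}. Theorem~1 of~\cite{cosse} asserts that~\eqref{problem} has a gap, of width $O(s^{3/2}/\sqrt m)$, for large $n$ and
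\begin{align}
s\log m\leq m<k^2/C,\qquad s\leq m^{1/3}k^{2/3}\log^{1/3}(n)\wedge km^{1/4}/\log(n).\label{old}
\end{align}
It gives no converse. We know of no later result on the landscape of~\eqref{problem}.

The closest related work concerns sparse PCA, where the objective is a Gaussian process. There the OGP was proved by Gamarnik, Jagannath and Sen~\cite{gjs} for linear sparsity, and by Ben Arous, Wein and Zadik~\cite{bwz} for a range of misparametrizations in the hard regime. Chen, Sheehan and Zadik~\cite{csz} showed that it extends into the easy regime, and located the threshold of low temperature Markov chains up to polylogarithmic factors. If their squared signal to noise ratio is read as $m$, that threshold is $k^3\wedge n^2/k$.

We first show that the same scale governs~\eqref{problem} when $s=k$, and we extend it to $s>k$, keeping track of the logarithmic factors. We then compute the exact constants for sufficiently sparse vectors. No result of~\cite{cosse} is used in the proofs.

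All limits are taken as $n\to\infty$ with $k\to\infty$ and $k\leq s=o(n)$, and w.h.p.\ means with probability $1-o(1)$. We put
\[
L=\log(n/s),\qquad w=\sqrt{s^3L/m}.
\]
Vectors are identified with their supports $T$, and $S$ is the support of $\bs x_0$. We write $T^2=T\times T$ and identify subsets of $[n]^2$ with their indicator matrices. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. For $e\in[n]^2$ let $\bs a_e=(\bs A_1[e],\dots,\bs A_m[e])$, and for a matrix $D$ let $\bs a(D)=\sum_eD_e\bs a_e$. With $\bs y=\bs a(S^2)$ and $\bs r_T=\bs a(T^2)-\bs y$, the loss is $\hat R_m(T)=\|\bs r_T\|^2/m$.

\subsection{Width of the gap}

For $0\leq\ell\leq k$, let $\Phi(\ell)$ be the minimum of $\hat R_m(T)$ over $|T|=s$, $|T\cap S|=\ell$.

\begin{definition}
A gap is a pair of integers $0\leq\zeta_1<\zeta_2\leq k$ with $\zeta_2-\zeta_1\geq2$ such that $\Phi(\ell)>\Phi(\zeta_1)\vee\Phi(\zeta_2)$ for all $\zeta_1<\ell<\zeta_2$. Its width is $\zeta_2-\zeta_1-1$. Let $W$ be the largest width of a gap, with $W=0$ if there is none. The OGP holds if $W\geq1$.
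\end{definition}

Equivalently, $W$ is the largest number of consecutive overlaps that a sublevel set of $\hat R_m$ avoids while containing vectors on both sides. This is the notion of~\cite{bwz,cosse}, up to conventions on the end points and on the smallest admissible width.

\begin{theorem}\label{thmWidth}
There is an absolute constant $C$ for which the following hold w.h.p.
\begin{enumerate}
\item[(i)] $W\leq Cw$. In particular the OGP fails if $m>C^2s^3L$.
\item[(ii)] Suppose that $w\leq k/C$, and that $\delta=\delta_n\in(0,1/2]$ satisfies $\delta w\geq C$ and $k(s/n)^{1-2\delta}=o(\delta w)$. Then $W\geq\delta w/C$.
\end{enumerate}
\end{theorem}

If $ks\leq n^{1-\eps}$ we can take $\delta=\eps/4$. Then $W\asymp w$ throughout the range
\[
C^2s^3L/k^2\leq m\leq c_\eps s^3L,
\]
whose upper end is optimal by (i). The restrictions $m<k^2/C$ and $s\leq km^{1/4}/\log n$ in~\eqref{old} are thus unnecessary, and the true width exceeds $s^{3/2}/\sqrt m$ by a factor $\sqrt L$. If $ks\geq n$, the choice $\delta=1/L$ gives the OGP for $C^2s^3L/k^2\leq m=o(sn^2/(k^2L))$. The proof also gives a barrier for Markov chains at every temperature.

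\begin{corollary}\label{corChain}
Let $ks\leq n^{1-\eps}$, $w\to\infty$ and $w\leq k/C$. For any $\beta=\beta_n>0$ let $\mu(T)\propto e^{-\beta\|\bs r_T\|}$. Consider a Markov chain with stationary law $\mu$ which exchanges at most one element per step, started from $\mu(\cdot\,|\,T\cap S=\emptyset)$. W.h.p.\ its overlap with $S$ stays below $k/2$ for $n^{cw}$ steps, where $c>0$ depends only on $\eps$.
\end{corollary}

\subsection{Sharp thresholds}

Let $f(x)=-x-\log(1-x)$, and let $x_*\in(0,1)$ be the solution of $f(x_*)/x_*=4k/(s+k)$. Define
\[
m_-=\frac{(s^2-k^2)L}{2kx_*},\qquad m_+=\frac{s(s^2+2k^2)}{4L}\log^2\frac n{ks},\qquad \ell_*=\frac12\sqrt{\frac{s(s^2+2k^2)}{mL}}\,\log\frac{n(1+w)}{ks}.
\]
From $x/2\leq f(x)/x\leq x/(2-2x)$ we get $8k/(s+9k)\leq x_*\leq8k/(s+k)$. Hence $m_-=O(s^3L/k^2)$, and $m_-\sim s^3L/(16k^2)$ when $s/k\to\infty$. Our main result is the following.

\begin{theorem}\label{thmSharp}
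Fix $\eps\in(0,1)$, and assume $s\leq n^{1/10}$ and $m\geq\eps sL$. The following hold w.h.p.
\begin{enumerate}
\item[(i)] If $m\leq(1-\eps)m_-$, then $W=o(k)$ and every minimizer of~\eqref{problem} has overlap $o(k)$ with $\bs x_0$.
\item[(ii)] If $(1+\eps)m_-\leq m\leq(1-\eps)m_+$, then the OGP holds and $W$ is of order $w$.
\item[(iii)] If $m\geq(1+\eps)m_+$, then $\Phi$ is strictly decreasing, so the OGP fails.
\item[(iv)] If $w=o(k)$, then $\lfloor(1-\eps)\ell_*\rfloor\leq W\leq(1+\eps)\ell_*$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{bernstein}, thresholding $m^{-1}\langle\bs a_{(j,j)},\bs y\rangle$ at $1/2$ recovers $\bs x_0$ once $m\geq Ck^2\log n$. Since $m_+\gtrsim k^3\log n$ for every $s$ in the theorem, the disappearance of the gap at $m_+$ does not mark the square root bottleneck, and large overparametrization only delays it.

Part (i) also shows that the factor $\log^{1/3}(n)$ in~\eqref{old} belongs in the denominator, where the argument of~\cite{cosse} places it. Indeed $s=k^{6/5}$, $m=k^{8/5}$, $n=s^{10}$ satisfy~\eqref{old} with $s^{3/2}/\sqrt m=k$, and yet $W=o(k)$. Note that $m_-$ is the threshold for gaps of width proportional to $k$. We do not exclude narrower gaps below it, and we do not claim that the exponent $1/10$ is optimal.

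Theorem~\ref{thmWidth} is proved in section~\ref{secWidth} and Theorem~\ref{thmSharp} in section~\ref{secSharp}. The common difficulty is that, near $m_+$, the increments of $\Phi$ are much smaller than the error allowed by Gaussian concentration. For Theorem~\ref{thmWidth} we compare the values of $\Phi$ without estimating them, by deforming the Gaussian measure. This is close in purpose to the anti-concentration bounds of~\cite{bfs}. For Theorem~\ref{thmSharp} we condition on the measurements as in~\cite{gzreg}. We then replace the second moment calculations of~\cite{bwz,csz,cosse} by a moment of order $4/3$, which we bound by hypercontractivity. Moments of order between one and two are a classical tool for multiplicative cascades~\cite{kp}.

\section{Proof of Theorem~\ref{thmWidth} and Corollary~\ref{corChain}}\label{secWidth}

If $w\leq s$, Lemma~\ref{bernstein} and a union bound show that w.h.p.
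\begin{align}
\big|m^{-1}\langle\bs a(D),\bs a(D')\rangle-\langle D,D'\rangle\big|\lesssim\frac ws\|D\|\|D'\|\label{uniform}
\end{align}
simultaneously over any deterministic family of $e^{O(sL)}$ pairs $(D,D')$.

\subsection{Upper bound (exchanging one coordinate)}

\begin{lemma}\label{swap}
There is an absolute constant $C_1\geq1$ such that, if $w\leq s$, then w.h.p.
\[
\Phi(\ell+1)-\Phi(\ell)\leq-2(2\ell+1)+C_1w\sqrt{k/(k-\ell)}\qquad\text{for all }0\leq\ell<k.
\]
\end{lemma}

\begin{proof}
Take $T$ with $J=T\cap S$ of size $\ell$, and let $d=k-\ell$. For $i\in T\setminus S$ and $j\in S\setminus J$, let $T_{ij}$ be obtained from $T$ by replacing $i$ with $j$, and let $D_{ij}=T_{ij}^2-T^2$. Write $\operatorname{avg}$ for the average over $(i,j)$, and split $\operatorname{avg}D_{ij}=D^+-D^-$ into positive and negative parts. Each part has total mass $2s-1$. Their entries are at most $1/d$ and $2/(s-\ell)$ respectively, so
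\[
\|D^+\|^2\leq2s/d,\qquad\|D^-\|^2\leq4s/(s-\ell).
\]
The mass of $D^+$ on $S^2\setminus J^2$ is $2\ell+1$. Its orthogonal projection $D^\parallel$ on the span of $S^2\setminus J^2$ therefore has norm $(2\ell+1)/\sqrt{k^2-\ell^2}\leq2\sqrt{k/d}$. The remainder $D^\perp=D^+-D^\parallel$ is supported on pairs with a coordinate in $S\setminus J$, and is orthogonal to both $T^2$ and $S^2$. Expanding the square gives
\[
\operatorname{avg}\hat R_m(T_{ij})-\hat R_m(T)=\frac2m\langle\bs r_T,\bs a(D^\parallel-D^-)\rangle+\operatorname{avg}\frac{\|\bs a(D_{ij})\|^2}m+\frac2m\langle\bs r_T,\bs a(D^\perp)\rangle.
\]
For fixed $T$, the left side has mean $-2(2\ell+1)$ and the last term has mean zero. We have $\|T^2-S^2\|^2\leq4s(s-\ell)$ and $\|D_{ij}\|^2\leq4s$. By~\eqref{uniform}, the first two terms sum to $-2(2\ell+1)+O(w\sqrt{k/d})$, and $\|\bs r_T\|\lesssim s\sqrt m$, uniformly in $T$.

Now let $T$ minimize the loss subject to $T\cap S=J$. Both $T$ and $\bs r_T$ are determined by $\bs a(S^2\setminus J^2)$ and by the $\bs a_e$ for which $e$ has no coordinate in $S\setminus J$. Conditionally on these, $\bs a(D^\perp)\sim\mathcal N(0,\|D^\perp\|^2\bs I)$. With probability at least $1-2^ke^{-2k}$, the last term is then at most
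\[
\frac2m\|\bs r_T\|\sqrt{2s/d}\cdot2\sqrt k\lesssim w\sqrt{k/d}
\]
for all $J$. Choose the $J$ that attains $\Phi(\ell)$ and use $\Phi(\ell+1)\leq\operatorname{avg}\hat R_m(T_{ij})$.
\end{proof}

Since $W\leq k$, it is enough to prove Theorem~\ref{thmWidth}(i) for $w\leq k/(8C_1)$. Treating $\ell\leq k/2$ and $\ell>k/2$ separately, the lemma gives
\begin{align}
\Phi(\ell+1)\geq\Phi(\ell)\quad\Longrightarrow\quad2\ell+1\leq C_1w\ \text{ or }\ k-\ell\leq C_1^2w^2/k.\label{ascent}
\end{align}
This applies to the left end $\zeta_1$ of any gap. In the first alternative, $\ell=\lceil C_1w\rceil$ satisfies $\zeta_1<\ell\leq2C_1w\leq k/2$. Summing the increments gives $\Phi(\ell)-\Phi(\zeta_1)\leq(\ell-\zeta_1)(\sqrt2C_1w-2\ell)<0$, and so $\zeta_2\leq\ell$. Hence every gap satisfies
\begin{align}
\zeta_2\leq2C_1w\quad\text{or}\quad k-\zeta_1\leq C_1^2w^2/k.\label{location}
\end{align}
In both cases its width is at most $2C_1w$, which proves (i).

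\subsection{An exchangeable model}

For the rest of this section $w\leq k/C$ with $C$ large. Let $\bs y'$ be a copy of $\bs y$ independent of all the $\bs a_e$. Put $\tilde{\bs a}_e=\bs a_e+(\bs y'-\bs y)/k^2$ for $e\in S^2$, and $\tilde{\bs a}_e=\bs a_e$ otherwise. The $\tilde{\bs a}_e$ are i.i.d.\ standard Gaussian vectors, independent of $\bs y$. The law of the residuals
\[
\tilde{\bs r}_T=\tilde{\bs a}(T^2)-\bs y=\bs r_T+\frac{|T\cap S|^2}{k^2}(\bs y'-\bs y)
\]
is therefore invariant under permutations of $[n]$.

We apply~\eqref{uniform}, counting $\bs y'/k$ as one more vector of the array. For an absolute constant $C_2$, the event
\[
\mathcal G=\Big\{\tfrac12s\sqrt m\leq\|\tilde{\bs r}_T\|\leq2s\sqrt m\ \text{ and }\ \langle\tilde{\bs a}(T^2),\tilde{\bs r}_T\rangle\geq ms^2(1-C_2w/s)\ \text{ for all }T\Big\}
\]
holds w.h.p. In the same way $|\langle\tilde{\bs r}_T,\bs y'-\bs y\rangle|\lesssim m(k^2+wk)\lesssim mk^2$ and $\|\bs y'-\bs y\|^2\lesssim mk^2$. Thus $\|\bs r_T\|^2-\|\tilde{\bs r}_T\|^2=O(m|T\cap S|^2)$. Since $\sqrt m/s=\sqrt{sL}/w$, there is an absolute constant $C_3\geq 1$ such that w.h.p.
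\begin{align}
\big|\|\bs r_T\|-\|\tilde{\bs r}_T\|\big|\leq C_3|T\cap S|^2\sqrt{sL}/w\qquad\text{for all }T.\label{compare}
\end{align}

By symmetry, the minimizer of $\|\tilde{\bs r}_T\|$ is a uniformly random set. The next lemma shows that rewarding the overlap with $S$ cannot increase that overlap by much.

\begin{lemma}\label{transport}
There is an absolute constant $c_0\in(0,1/4]$ with the following property. Let $\delta\in(0,1/2]$ and $h=c_0\delta\sqrt{sL}$. Let $(\xi_T)$ be i.i.d.\ real random variables, possibly constant, independent of everything else. The almost surely unique minimizer $T^\star$ of $\|\tilde{\bs r}_T\|+\xi_T-h|T\cap S|$ satisfies
\[
P\big(\mathcal G,\ |T^\star\cap S|=\ell\big)\leq\binom k\ell\Big(\frac sn\Big)^{(1-2\delta)\ell},\qquad1\leq\ell\leq k.
\]
\end{lemma}

\begin{proof}
Fix $T$ with $J=T\cap S$ of size $\ell$, and let $F=\mathcal G\cap\{T^\star=T\}$. Define
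\[
D_J=\frac{J\times T}{\ell s},\quad D_T=\frac{T^2}{s^2},\quad\kappa_1=\frac{2h\ell}{s\sqrt m}=\frac{2c_0\delta\ell w}{s^2},\quad\kappa_2=\frac{1-\delta}\delta\kappa_1,
\]
and $B_1=\kappa_1D_J$, $B_2=\kappa_2(2D_T-D_J)$. The entries of $B_i$ sum to $\kappa_i\leq1/2$, and $\|B_i\|^2=\kappa_i^2/(\ell s)$. Let $\Lambda_i$ be the map $\tilde{\bs a}_e\mapsto\tilde{\bs a}_e-(B_i)_e\tilde{\bs r}_T$, with $\bs y$ and $\xi$ unchanged. It is affine with determinant $(1-\kappa_i)^m$. A change of variables gives
\begin{align}
P(\Lambda_iF)=\E\big[1_Fe^{X_i}\big],\qquad X_i=m\log(1-\kappa_i)+\langle\tilde{\bs a}(B_i),\tilde{\bs r}_T\rangle-\tfrac12\|B_i\|^2\|\tilde{\bs r}_T\|^2.\label{change}
\end{align}
The map $\Lambda_i$ subtracts $\langle B_i,(T')^2\rangle\tilde{\bs r}_T$ from $\tilde{\bs r}_{T'}$. It therefore lowers $\|\tilde{\bs r}_T\|$ by exactly $\kappa_i\|\tilde{\bs r}_T\|$, and lowers $\|\tilde{\bs r}_{T'}\|$ by at most $|\langle B_i,(T')^2\rangle|\,\|\tilde{\bs r}_T\|$.

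We have $0\leq\langle D_J,(T')^2\rangle\leq|J\cap T'|/\ell$. On $F$, the first map thus improves $T$ relative to $T'$ by at least
\[
\kappa_1\|\tilde{\bs r}_T\|\big(1-|J\cap T'|/\ell\big)\geq h(\ell-|J\cap T'|)\geq h(\ell-|S\cap T'|).
\]
On $\Lambda_1F$, the set $T$ is consequently the unique minimizer of $\|\tilde{\bs r}_{T'}\|+\xi_{T'}$, without any reward. By symmetry, $P(\Lambda_1F)\leq\binom ns^{-1}$.

If $T'\cap S=J$ and $q=|T\cap T'|/s$, then $|\langle B_2,(T')^2\rangle|=\kappa_2|2q^2-q|\leq\kappa_2$. On $\Lambda_2F$, the set $T$ therefore remains the unique minimizer among the sets with $T'\cap S=J$. By symmetry, $P(\Lambda_2F)\leq\binom{n-k}{s-\ell}^{-1}$.

The event $\mathcal G$ gives no useful control of $\tilde{\bs a}(D_J)$, but this term cancels because $(1-\delta)B_1+\delta B_2=2(1-\delta)\kappa_1D_T$. Using $\log(1-\kappa_i)\geq-\kappa_i-\kappa_i^2$ and $(1-\delta)\kappa_1^2+\delta\kappa_2^2\leq\kappa_1^2/\delta$, we find on $\mathcal G$
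\begin{align*}
(1-\delta)X_1+\delta X_2&\geq2(1-\delta)\kappa_1\big(\langle\tilde{\bs a}(D_T),\tilde{\bs r}_T\rangle-m\big)-\frac{\kappa_1^2}\delta\Big(m+\frac{\|\tilde{\bs r}_T\|^2}{2\ell s}\Big)\\
&\geq-\frac{2C_2\kappa_1mw}s-\frac{3\kappa_1^2ms}{\delta\ell}=-(4C_2c_0+12c_0^2)\delta\ell L\geq-\delta\ell L,
\end{align*}
provided $c_0$ is small. H\"older's inequality and~\eqref{change} now give
\[
P(F)\leq e^{\delta\ell L}\binom ns^{-(1-\delta)}\binom{n-k}{s-\ell}^{-\delta}.
\]
Sum over the $\binom k\ell\binom{n-k}{s-\ell}$ choices of $T$ and use $\binom{n-k}{s-\ell}/\binom ns\leq(s/n)^\ell$.
\end{proof}

\subsection{Lower bound}

Let $\bar\ell=k(s/n)^{1-2\delta}$ and $\ell_2=\lfloor c_0\delta w/(4C_3)\rfloor$. Under the hypotheses of Theorem~\ref{thmWidth}(ii) we have $\ell_2\asymp\delta w$, $\ell_2\leq k/2$ and $\bar\ell=o(\ell_2)$. For overlaps up to $\ell_2$, the right side of~\eqref{compare} is at most $h|T\cap S|/4$.

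Apply Lemma~\ref{transport} with $\xi=0$, and put $\ell_1=|T^\star\cap S|$. Then
\[
P(\mathcal G,\ \ell_1>\ell_2/4)\leq\sum_{\ell>\ell_2/4}(e\bar\ell/\ell)^\ell\leq\sum_{\ell\geq1}(4e\bar\ell/\ell_2)^\ell=o(1).
\]
So w.h.p.\ $\ell_1\leq\ell_2/4$, and every $T$ with overlap $\ell\in(\ell_2/2,\ell_2]$ satisfies
\[
\|\bs r_T\|-\|\bs r_{T^\star}\|\geq h(\ell-\ell_1)-h(\ell+\ell_1)/4>0.
\]
On the other side, Lemma~\ref{swap} gives $\Phi(k)-\Phi(\ell_1)\leq-2(k^2-\ell_1^2)+2C_1wk<0$. The sublevel set $\{\hat R_m\leq\Phi(\ell_1)\}$ thus contains the overlaps $\ell_1$ and $k$ and avoids $(\ell_2/2,\ell_2]$. Hence $W\geq\ell_2/2$, which proves Theorem~\ref{thmWidth}.

For Corollary~\ref{corChain}, take $\delta=\eps/4$, so that $\bar\ell\leq n^{-\eps/2}$, and let the $-\beta\xi_T$ be standard Gumbel variables. By the Gumbel-max identity, the conditional law of $T^\star$ given the Gaussian data is $\tilde\mu(T)\propto\exp(-\beta\|\tilde{\bs r}_T\|+\beta h|T\cap S|)$. Write $\mu_\ell$ and $\tilde\mu_\ell$ for the masses of overlap $\ell$. Lemma~\ref{transport} and Markov's inequality give $\tilde\mu_0\geq1/2$ and $\tilde\mu_{\ell_2}\leq n^{-\eps\ell_2/4}$ w.h.p. By~\eqref{compare},
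\[
\mu_{\ell_2}/\mu_0\leq\tilde\mu_{\ell_2}/\tilde\mu_0\leq2n^{-\eps\ell_2/4}.
\]
By stationarity, the law of the chain is at most $\mu/\mu_0$ at all times. The chain therefore visits overlap $\ell_2$ within $n^{\eps\ell_2/8}$ steps with probability $o(1)$, and it cannot jump over that overlap.\qed

\section{Proof of Theorem~\ref{thmSharp}}\label{secSharp}

For $v>0$ and $b,\eta\geq0$, put $\omega=b/v$ and define $x\in[0,1)$, $z$ and $\Gamma$ by
\begin{align}
f(x)+\omega x^2=2\eta,\qquad z=1-x,\qquad\Gamma(v,b,\eta)=vz+bz^2.\label{defGamma}
\end{align}
The function $\Gamma$ is continuous, and homogeneous of degree one in $(v,b)$. Since $0\leq\Gamma\leq v+b$, it extends continuously by $0$ at $v=b=0$. For $\eta>0$, implicit differentiation gives
\begin{align}
\partial_v\Gamma=z(1-\omega x),\qquad\partial_b\Gamma=z,\qquad\partial_\eta\Gamma=-2vz/x.\label{derivatives}
\end{align}
Let $\lambda=2s^2z/(mx)$, evaluated at $(v,b,\eta)=(s^2,k^2,sL/m)$. Here $\eta=(w/s)^2\leq1/\eps$, and $f(x)/x^2=1/2+x/3+\cdots$. Thus $x\asymp w/s$, $z\asymp1$, and
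\begin{align}
\lambda\asymp w/L,\qquad\lambda\sim\sqrt{s(s^2+2k^2)/(mL)}\quad\text{if }w=o(s).\label{lambda}
\end{align}

We write $\Phi(\ell)\simeq G(\ell)+o(e_\ell)$ on a range of overlaps if two statements hold. First, w.h.p.\ $\Phi(\ell)\geq G(\ell)-o(e_\ell)$ uniformly on the range. Second, for each deterministic sequence $\ell=\ell_n$ in the range, w.h.p.\ $\Phi(\ell)\leq G(\ell)+o(e_\ell)$. The theorem follows from three propositions.

\begin{proposition}\label{micro}
Under the assumptions of Theorem~\ref{thmSharp}, let $\ell_{\max}\leq k$ and $\ell_{\max}=o(s)$. There is a random number $\Gamma_0$ such that, with $0\log0=0$,
\[
\Phi(\ell)\simeq\Gamma_0+\lambda\ell\log\frac{\ell n}{ks}-2\ell^2+o(w(\ell+1)),\qquad0\leq\ell\leq\ell_{\max}.
\]
\end{proposition}

\begin{proposition}\label{macro}
Let $s/k\to\gamma\in[1,\infty)$ and $m/(kL)\to\alpha\in(0,\infty)$. Then
\[
\Phi(\ell)\simeq k^2g(\ell/k)+o(k^2),\quad0\leq\ell\leq k,\qquad\text{where }g(t)=\Gamma\big(\gamma^2-t^2,\,1-t^2,\,(\gamma-t)/\alpha\big).
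\]
\end{proposition}

\begin{proposition}\label{shape}
In the setting of Proposition~\ref{macro}, let $\alpha_*=\lim m_-/(kL)$. If $\alpha\leq\alpha_*$, then $g$ is strictly increasing on $[0,1]$. If $\alpha>\alpha_*$, then $g$ increases strictly up to a point of $(0,1)$ and decreases strictly afterwards.
\end{proposition}

We first explain how a limiting curve determines the gaps. Suppose that, after centering and scaling, $\Phi(\ell)\simeq g(\ell/a)+o(1)$ on $[0,a]$, where $a\to\infty$ and $g$ is continuous. Then w.h.p.:
\begin{enumerate}
\item[(A)] If $g$ is strictly increasing, the gaps in $[0,a]$ have width $o(a)$, and the minimum of $\Phi$ on $[0,a]$ is attained only at overlaps $o(a)$.
\item[(B)] If $g$ increases and then decreases, both strictly, the widest gap in $[0,a]$ has width $(\Delta+o(1))a$, where $\Delta>0$ is the length of $\{g>g(0)\vee g(1)\}$.
\end{enumerate}
The claim about the minimum, and the lower bound in (B), follow by comparison with $\Phi(0)$ and $\Phi(\lfloor a\rfloor)$. For the upper bounds on the width, use the upper estimate of $\Phi$ on a finite grid and let the mesh tend to zero. Any limit $t_1<t_2$ of rescaled gaps then satisfies $g\geq g(t_1)\vee g(t_2)$ on $[t_1,t_2]$, so that $g(t_1)=g(t_2)$. This is impossible in (A), and it forces $t_2-t_1\leq\Delta$ in (B).

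To prove the theorem we may pass to subsequences. Assume then that $s/k\to\gamma\in[1,\infty]$, that $w/k\to\sigma\in[0,\infty]$, and that $w$ converges in $[0,\infty]$. Since $m_+\asymp s^3L$, only (i) and (ii) are relevant when $\sigma>0$. Since $m_-=O(s^3L/k^2)$, the hypothesis of (i) fails when $\sigma=0$.

\emph{Case 1: $\sigma>0$ and $\gamma<\infty$.} As $w\leq s/\sqrt\eps$, the limit $\sigma$ is finite. Propositions~\ref{macro} and~\ref{shape} apply with $\alpha=\gamma^3/\sigma^2$. Then (A) gives (i) and (B) gives (ii).

\emph{Case 2: $\sigma>0$ and $\gamma=\infty$.} Apply Proposition~\ref{micro} with $\ell_{\max}=k$, noting that $\ell\log(\ell n/(ks))=\ell L+O(k)$. By~\eqref{lambda}, the limiting curve of $(\Phi-\Gamma_0)/(\lambda Lk)$ is $t-2t^2/\sigma$. It is strictly increasing on $[0,1]$ if $\sigma\geq4$, and has an interior maximum if $\sigma<4$. Since $m/m_-\to16/\sigma^2$, parts (i) and (ii) follow again.

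\emph{Case 3: $\sigma=0$.} If $w\to0$, then $\Phi$ is strictly decreasing by~\eqref{ascent}, which gives (iii) and (iv). Otherwise, by~\eqref{location}, every gap lies in $[0,2C_1w]$ or has width $o(w)$. Fix a large constant $M$. On $[0,Mw]$ we have $\ell\,|\log(\ell/(1+w))|=O(w)$, so Proposition~\ref{micro} and~\eqref{lambda} give
\[
\Phi(\ell)\simeq\Gamma_0+2\ell(\ell_*-\ell)+o(w^2),\qquad\ell_*\asymp w.
\]
If $w\to\infty$, then (B) yields $W\sim\ell_*$, which proves (ii) and (iv).

If $w$ has a finite positive limit, only finitely many overlaps are involved. W.h.p., for all $\ell<\ell'$ among them,
\[
\Phi(\ell')-\Phi(\ell)=2(\ell'-\ell)(\ell_*-\ell-\ell')+o(1),\qquad\ell_*=\sqrt{m_+/m}+o(1).
\]
Under the hypothesis of (iii) all these differences are negative, and~\eqref{ascent} covers the remaining increments. In general, $\Phi(\lceil\ell_*\rceil+1)<\Phi(0)$, and $\Phi(\ell)>\Phi(0)$ for every $\ell\geq1$ such that $\ell_*-\ell$ is positive and bounded away from zero. This gives (ii) and the lower bound in (iv). Finally, a gap has $\Phi(\zeta_2-1)>\Phi(\zeta_1)$, and hence $\zeta_1+\zeta_2-1\leq\ell_*+o(1)$. This is the upper bound in (iv).\qed

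\subsection{Lower bounds (first moment method)}

We need the lower tail of a noncentral chi-squared variable up to a constant factor. The proof is the usual exponential tilting.

\begin{lemma}\label{ball}
Let $\bs r\sim\mathcal N(\bs u,v\bs I_m)$ with $\|\bs u\|^2=mb$. For $H>0$ let $p=P\big(\|\bs r\|^2\leq m\Gamma(v,b,H/m)\big)$. Then $p\leq e^{-H}$. If $b/v$ and $H/m$ are bounded and $H\to\infty$, then $p\asymp H^{-1/2}e^{-H}$ uniformly.
\end{lemma}

\begin{proof}
After scaling and rotating, $v=1$ and the coordinates of $\bs r$ are i.i.d.\ $\mathcal N(\sqrt b,1)$. Let $\theta=x/z$. Then $\E e^{-\theta r_i^2/2}=\sqrt ze^{-bx/2}$, and tilting by $e^{-\theta\|\bs r\|^2/2}$ makes the coordinates i.i.d.\ $\mathcal N(z\sqrt b,z)$. Under the tilted law $X=\|\bs r\|^2-m\Gamma$ is centered, and~\eqref{defGamma} gives
\[
p=e^{-H}\,\E_\theta\big[e^{\theta X/2}1_{X\leq0}\big]\leq e^{-H}.
\]
Under the additional assumptions, $z\asymp1$, $\theta\asymp\sqrt{H/m}$ and $\operatorname{Var}_\theta X\asymp m$. By Lemma~\ref{berry}, each interval of length $1/\theta$ has tilted probability $O(H^{-1/2}+m^{-1/2})=O(H^{-1/2})$. Summing over such intervals gives the upper bound. For a large constant $M$, the same lemma shows that $[-M/\theta,0]$ has tilted probability at least $cMH^{-1/2}-O(m^{-1/2})\geq H^{-1/2}$. This gives the lower bound.
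\end{proof}

Let $N_\ell=\binom k\ell\binom{n-k}{s-\ell}$ and $\tau_\ell=(\ell+1)\sqrt L$, so that $\sum_\ell e^{-\tau_\ell}=o(1)$. For $J\subseteq S$ of size $\ell$, let $b_J=\|\bs a(S^2\setminus J^2)\|^2/m$. Then $b_\emptyset-b_J=m^{-1}\langle\bs a(J^2),2\bs a(S^2)-\bs a(J^2)\rangle$. Lemma~\ref{bernstein} with $t=2k$ shows that w.h.p., for all $J$,
\begin{align}
b_\emptyset=k^2\big(1+O(\sqrt{k/m})\big),\qquad b_J=b_\emptyset-\ell^2+O(\ell k\sqrt{k/m})=b_\emptyset-\ell^2+o(w\ell).\label{bJ}
\end{align}
Condition on $(\bs a_e)_{e\in S^2}$. If $T\cap S=J$, then $\bs r_T$ is as in Lemma~\ref{ball}, with $v=s^2-\ell^2$ and $b=b_J$.

For Proposition~\ref{macro}, take $H=\log N_\ell+\tau_\ell=(s-\ell)L+o(kL)$. A union bound shows that w.h.p.\ $\hat R_m(T)\geq\Gamma(s^2-\ell^2,b_J,H/m)$ for all $T$, the case $T=S$ being trivial. The lower bound follows from~\eqref{bJ} and the continuity and homogeneity of $\Gamma$.

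For Proposition~\ref{micro}, let $H_\ell=\log N_\ell-\frac12\log(sL)$ and $\Gamma_0=\Gamma(s^2,b_\emptyset,H_0/m)$. Uniformly in $\ell\leq\ell_{\max}$,
\[
H_0\sim sL,\qquad H_\ell\pm\tau_\ell-H_0=-\ell\log\frac{\ell n}{ks}+o((\ell+1)L).
\]
Let $b=b_\emptyset+O(\ell^2)+o(w\ell)$ be nonnegative. On the segment from $(s^2,b_\emptyset,H_0/m)$ to $(s^2-\ell^2,b,(H_\ell\pm\tau_\ell)/m)$ we have $v\sim s^2$, $\omega=k^2/s^2+o(1)$ and $\eta\sim sL/m$. By~\eqref{defGamma}, $x$ and $z$ are within a factor $1+o(1)$ of the values that define $\lambda$. So~\eqref{derivatives} gives $\partial_v\Gamma=1+O(w/s)$, $\partial_b\Gamma=1+O(w/s)$ and $\partial_\eta\Gamma\sim-m\lambda$. As $w\ell^2/s=o(w\ell)$, we obtain
\begin{align}
\Gamma\Big(s^2-\ell^2,b,\frac{H_\ell\pm\tau_\ell}m\Big)=\Gamma_0-\ell^2+(b-b_\emptyset)+\lambda\ell\log\frac{\ell n}{ks}+o(w(\ell+1)).\label{expansion}
\end{align}
By Lemma~\ref{ball}, the ball associated with $H=H_\ell\pm\tau_\ell$ has probability of order $e^{\mp\tau_\ell}/N_\ell$. Take the plus sign and $b=b_J$. A union bound over all $T$, together with~\eqref{bJ} and~\eqref{expansion}, proves the lower bound in Proposition~\ref{micro}.

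\subsection{Proof of Proposition~\ref{shape}. Analysis of the first moment curve}

Along the curve $g$ we have $\eta=(\gamma-t)/\alpha$, $\omega=(1-t^2)/(\gamma^2-t^2)\in[0,1]$ and $v/\alpha=(\gamma+t)\eta$. By~\eqref{derivatives}, for $0<t<1$,
\[
g'(t)=\frac{2z}x\big((\gamma+t)\eta-tx(2-\omega x)\big).
\]
So $g'(t)$ has the sign of $\frac{\gamma+t}tQ-1$, where
\[
Q=\frac\eta{x(2-\omega x)}=\frac{f(x)/x+\omega x}{2(2-\omega x)}.
\]
At fixed $\omega$, $x$ increases with $\eta$, and the second expression shows that $Q$ does too. At fixed $\eta$, increasing $\omega$ decreases $x$ and $x(2-\omega x)$, and the first expression shows that $Q$ increases. Both $\eta$ and $\omega$ are nonincreasing in $t$. Hence $\frac{\gamma+t}tQ$ decreases strictly from $+\infty$, and $g'$ changes sign at most once, from positive to negative.

If $\gamma=1$, then $\alpha_*=0$, and the sign does change because $g(1)=0<g(0)$. If $\gamma>1$, then at $t=1$ we have $\omega=0$, $Q=f(x)/(4x)$ and $f(x)=2(\gamma-1)/\alpha$. The sign changes exactly when $f(x)/x<4/(\gamma+1)$. With $x_*$ taken at $s/k=\gamma$, this means $x<x_*$, that is,
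\[
\alpha>\frac{2(\gamma-1)}{f(x_*)}=\frac{\gamma^2-1}{2x_*}=\alpha_*.
\]
This proves the proposition.\qed

\subsection{Upper bounds (fractional moment method)}

The next lemma does not use the shape of the target set.

\begin{lemma}\label{fractional}
Let $(E_T)_{T\in\mathcal T}$ be a finite family of subsets of $[n]^2$ of the same size $v\geq1$. Let $B\subseteq\mathbb R^m$ be a Borel set with $p=P(\bs a(E_T)\in B)>0$. Let $0<\nu\leq1$ and $\psi(\rho)=(1+\nu)\rho/(1+\nu\rho)$. For each $T$, partition $\mathcal T$ into groups $\mathcal C$, and put
\[
\pi_{\mathcal C}=\frac{|\mathcal C|}{|\mathcal T|},\qquad\rho_{\mathcal C}=\frac1v\Big|E_T\cap\bigcup_{T'\in\mathcal C}E_{T'}\Big|,\qquad\Sigma=\max_T\sum_{\mathcal C}\big(\pi_{\mathcal C}\,p^{-\psi(\rho_{\mathcal C})}\big)^\nu.
\]
Then $P(\bs a(E_T)\in B\text{ for some }T)\geq\Sigma^{-1/\nu}$.
\end{lemma}

\begin{proof}
Let $I_T$ be the indicator of $\bs a(E_T)\in B$, and let $Z=\sum_TI_T$ and $Z_{\mathcal C}=\sum_{T'\in\mathcal C}I_{T'}$. Subadditivity of $u\mapsto u^\nu$ gives $\E Z^{1+\nu}\leq\sum_T\sum_{\mathcal C}\E[I_TZ_{\mathcal C}^\nu]$.

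Fix $T$ and $\mathcal C$, and condition on the $\bs a_e$ with $e\in E_T\cap\bigcup_{T'\in\mathcal C}E_{T'}$. Then $I_T$ and $Z_{\mathcal C}$ are independent. Let $\phi_{T'}$ be the conditional mean of $I_{T'}$. The conditioning reveals at most a fraction $\rho_{\mathcal C}$ of the variance of $\bs a(E_{T'})$, so Lemma~\ref{nelson} gives $\|\phi_{T'}\|_{L^{1+\nu}}\leq p^{1/(1+\nu\rho_{\mathcal C})}$. By the inequalities of Jensen, H\"older and Minkowski,
\[
\E[I_TZ_{\mathcal C}^\nu]\leq\E\Big[\phi_T\Big(\sum_{T'\in\mathcal C}\phi_{T'}\Big)^\nu\Big]\leq|\mathcal C|^\nu p^{(1+\nu)/(1+\nu\rho_{\mathcal C})}=|\mathcal C|^\nu p^{1+\nu-\nu\psi(\rho_{\mathcal C})}.
\]
Thus $\E Z^{1+\nu}\leq\Sigma(\E Z)^{1+\nu}$. H\"older's inequality also gives $(\E Z)^{1+\nu}\leq P(Z>0)^\nu\,\E Z^{1+\nu}$, and the claim follows.
\end{proof}

In both applications $E_T=T^2\setminus S^2$ and $v=s^2-\ell^2$.

\paragraph{Upper bound in Proposition~\ref{micro}.}
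Condition on $\bs y$, and put $\bar{\bs y}=(1-\ell^2/k^2)\bs y$. By~\eqref{bJ},
\begin{align}
\bar b:=\|\bar{\bs y}\|^2/m=b_\emptyset-2\ell^2+\ell^4/k^2+o(w\ell).\label{bbar}
\end{align}
Let $\mathcal T$ consist of all sets with overlap $\ell$. Let $B$ be the ball with center $\bar{\bs y}$ and squared radius $m\Gamma(v,\bar b,(H_\ell-\tau_\ell)/m)$. Then $N_\ell p\to\infty$ and $\log(1/p)\sim sL$. We take $\nu=1/3$, so that $\psi(\rho)=4\rho/(3+\rho)$, and show that $\Sigma\leq1+o(1)$. The hypothesis $s\leq n^{1/10}$ gives $s\leq e^{L/9}$ and $n\leq e^{10L/9}$.

Fix $T$ and let $U=T\setminus S$. The sets $T'$ with $j=|T'\cap U|\leq s/2$ are grouped according to $T'\cap U$. The group with $j=0$ has $\rho=0$ and contributes at most $1$. For each $j\geq1$ there are at most $e^{jL/9}$ groups. With $q=j/s$, each of them satisfies
\[
\pi\leq\Big(\frac s{n-k}\Big)^j=e^{-(1-o(1))jL},\qquad\rho\leq\frac{j(j+2\ell)}v=q(q+o(1)).
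\]
Since $4q/(3+q^2)\leq8/13$ for $q\leq1/2$, we get $p^{-\psi(\rho)}\leq e^{(8/13+o(1))jL}$. The groups with a given $j$ therefore contribute at most
\[
\exp\Big(jL\Big(\frac19-\frac5{39}+o(1)\Big)\Big).
\]
As $1/9<5/39$, the sum over $j\geq1$ is $o(1)$.

The remaining sets are grouped according to $T'\cap T$. Let $d=s-|T'\cap T|<s/2$. The group with $d=0$ contributes $(N_\ell p)^{-1/3}=o(1)$. For each $d\geq1$ there are at most $\binom sd$ groups, each with at most $n^d$ members. Since $N_\ell p\geq1$, each has $\pi p^{-\psi(\rho)}\leq n^dp^{1-\psi(\rho)}$. The set $T'\cap T$ contains at least $\ell-d$ elements of $S$, so $v(1-\rho)\geq s^2-(s-d)^2-2\ell d$. With $q=1-d/s$, this gives
\[
1-\psi(\rho)=\frac{3(1-\rho)}{3+\rho}\geq\frac ds\Big(\frac{3(1+q)}{3+q^2}-o(1)\Big).
\]
The function $3(1+q)/(3+q^2)$ is increasing on $[0,1]$. It equals $45/31$ at $q=2/3$ and $18/13$ at $q=1/2$. We use $\binom sd\leq e^{dL/9}$ for $d\leq s/3$, and $\binom sd\leq8^d$ for $d>s/3$. The groups with a given $d$ then contribute at most, respectively,
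\[
\exp\Big(\frac{dL}3\Big(\frac{13}9-\frac{45}{31}+o(1)\Big)\Big)\qquad\text{and}\qquad\exp\Big(\frac{dL}3\Big(\frac{10}9-\frac{18}{13}+o(1)\Big)\Big).
\]
Both differences are negative, the first being $-2/279$. The sum over $d\geq1$ is $o(1)$, and so $\Sigma\leq1+o(1)$.

By Lemma~\ref{fractional}, w.h.p.\ some $T$ has $\bs a(E_T)\in B$. Choose one as a function of $\bs y$ and $(\bs a_e)_{e\notin S^2}$, and let $J=T\cap S$. We have
\[
\bs r_T=\big(\bs a(E_T)-\bar{\bs y}\big)+\bs u,\qquad\bs u=\bs a(J^2)-(\ell^2/k^2)\bs y.
\]
Given the variables used to choose $T$, the vector $\bs u$ is $\mathcal N(0,(\ell^2-\ell^4/k^2)\bs I)$. The first term has norm $O(s\sqrt m)$. Hence
\[
\hat R_m(T)\leq\Gamma\Big(v,\bar b,\frac{H_\ell-\tau_\ell}m\Big)+\ell^2-\frac{\ell^4}{k^2}+O_P\Big(\frac{s\ell}{\sqrt m}\Big).
\]
Here $s\ell/\sqrt m=w\ell/\sqrt{sL}=o(w\ell)$. Substituting~\eqref{bbar} into~\eqref{expansion} completes the proof of Proposition~\ref{micro}.\qed

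\paragraph{Upper bound in Proposition~\ref{macro}.}
We may assume $\ell<s$. Fix $J\subseteq S$ of size $\ell$ and condition on $(\bs a_e)_{e\in S^2}$. W.h.p.\ $b_J\leq2v$ and~\eqref{bJ} holds. Let $\mathcal T=\{T:T\cap S=J\}$, fix $\nu\in(0,1]$, and put $H=(s-\ell)L/(1+2\nu)$. Let $B$ be the ball with center $\bs a(S^2\setminus J^2)$ and squared radius $m\Gamma(v,b_J,H/m)$. For large $n$, Lemma~\ref{ball} gives
\[
(1+\nu)\log(1/p)\leq(s-\ell)\log\frac{n-k}s.
\]
Group the sets $T'$ according to $(T'\cap T)\setminus J$. If this set has size $j$, then $\pi\leq(s/(n-k))^j$ and $\rho\leq j(j+2\ell)/v\leq j/(s-\ell)$. As $\psi(\rho)\leq(1+\nu)\rho$, each group contributes at most $1$. So $\Sigma\leq2^s$, and
\[
P\Big(\min_{T\in\mathcal T}\|\bs r_T\|^2\leq m\Gamma(v,b_J,H/m)\Big)\geq2^{-s/\nu}.
\]
We amplify this probability by concentration, as in~\cite{frieze}. The quantity $\min_{\mathcal T}\|\bs r_T\|$ is an $s$-Lipschitz function of $(\bs a_e)_{e\notin S^2}$. By Lemma~\ref{lipschitz}, w.h.p.
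\[
\sqrt{\Phi(\ell)}\leq\sqrt{\Gamma(v,b_J,H/m)}+O\big(s^{3/2}/\sqrt{\nu m}\big).
\]
The last term is $o(k)$. Letting $\nu\to0$ and using the continuity of $\Gamma$ completes the proof of Proposition~\ref{macro}.\qed

\section{Auxiliary results}

\begin{lemma}[Bernstein's inequality, Lemma 2.7.7 and Theorem 2.8.1 in~\cite{vershynin}]\label{bernstein}
There is an absolute constant $C$ such that, for fixed matrices $D,D'$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
\big|m^{-1}\langle\bs a(D),\bs a(D')\rangle-\langle D,D'\rangle\big|\leq C\|D\|\|D'\|\big(\sqrt{t/m}+t/m\big).
\]
\end{lemma}

\begin{lemma}[Berry--Esseen, Theorem 2.1.3 in~\cite{vershynin}]\label{berry}
Let $X_1,\dots,X_m$ be i.i.d.\ with mean $0$ and variance $1$. The distribution function of $m^{-1/2}\sum_iX_i$ differs from the standard normal one by at most $\E|X_1|^3/\sqrt m$.
\end{lemma}

\begin{lemma}[Gaussian hypercontractivity~\cite{nelson}]\label{nelson}
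Let $\bs g_1,\bs g_2$ be independent standard Gaussian vectors, $\rho\in[0,1]$, and $\bs g=\sqrt\rho\,\bs g_1+\sqrt{1-\rho}\,\bs g_2$. For bounded measurable $\phi$ and $\nu>0$,
\[
\big\|\E[\phi(\bs g)\,|\,\bs g_1]\big\|_{L^{1+\nu}}\leq\|\phi(\bs g)\|_{L^{1+\nu\rho}}.
\]
\end{lemma}

\begin{lemma}[Gaussian concentration, Theorem 5.6 in~\cite{blm}]\label{lipschitz}
If $F$ is a $K$-Lipschitz function of a standard Gaussian vector, then for $t>0$ both $P(F-\E F\geq t)$ and $P(F-\E F\leq-t)$ are at most $e^{-t^2/(2K^2)}$.
\end{lemma}

\end{document}
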